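\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bfseries\scshape Total Positivity and Global Optimality of Penalty Decomposition for Low-Rank Correlation Matrices}
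\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
The general theory of penalty decomposition yields stationary points, even if everything except the geometric constraint is convex. We prove convergence to the global minimizer for a class of nearest low-rank correlation matrix problems. The class contains, at every rank, all oscillatory targets, such as exponential and Gaussian correlation matrices. The starting point is arbitrary and the inner descent iterations may be inexact. The initial penalty, its growth rate and the inner tolerances must lie below thresholds that depend on the target and the rank. For the targets $(\rho^{|i-j|})$ and fixed rank, polynomially many projections suffice. We also find the order of positivity at which the problem becomes tractable. If all $\kappa\times\kappa$ minors of the target are nonnegative, semidefinite programming solves the rank-$\kappa$ problem to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. If only the minors of order less than $\kappa$ are assumed nonnegative, the problem is NP-hard for every fixed $\kappa$.\par}

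\section{Introduction}

This paper is concerned with the rank-constrained problem
\begin{equation}\label{P}
 \min_X\ f(X):=\tfrac12\|X-A\|^2\quad\text{s.t.}\quad \diag X=d,\quad X\in D,
\end{equation}
posed in the space $\mathbb S^n$ of symmetric matrices with the Frobenius norm. Here
\[
 D:=\{X\in\mathbb S^n\mid X\succeq0,\ \rank X\le\kappa\},
\]
the target $A$ is positive semidefinite, and $d:=\diag A$ has positive entries. If all $d_i=1$, this is the nearest low-rank correlation matrix problem, which arises in the calibration of interest rate models \cite{GP,PG,ZW}. A general $d$ accounts for diagonal weights in the norm.

Problem \eqref{P} is a standard test for penalty decomposition methods \cite{KL,LZ,ZL}. These methods duplicate the variable, keep one copy in $D$, and penalize the other constraints. Kanzow and Lapucci \cite{KL} treat arbitrary closed sets $D$ and prove M-stationarity of feasible accumulation points under a weak constraint qualification. Related methods also come with stationarity guarantees \cite{JKMW}, recently strengthened to proximal stationarity for rank and equality constraints \cite{WXL}. Such guarantees can be far from global optimality. For $\kappa=1$, each of the $2^{n-1}$ feasible points of \eqref{P} is a local minimizer.

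The experiments in \cite{KL} suggest that more is true. On each of their correlation matrix instances, the accurate solvers all return the same objective value. On a sparse example, a small initial penalty leads to the global minimizer from every starting point tried. That paper closes by asking for stronger convergence properties when $D$ is the only nonconvex ingredient.

Global optimality in \eqref{P} has mostly been studied a posteriori. Zhang and Wu \cite{ZW} showed that the Lagrangian dual solves the problem if the $\kappa$-th and $(\kappa+1)$-st eigenvalues of $A+\Diag y$ are not tied at an optimal multiplier $y$; see also \cite{GS,GP}. Grussler, Rantzer and Giselsson \cite{GRG} give the corresponding statement for general convex constraints, together with a semidefinite relaxation. This hypothesis involves the unknown multiplier, and minimizing an eigenvalue function tends to produce ties. For related structured problems, exactness of a relaxation is known a priori when the data are close to the low-rank set \cite{Cif}.

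Our aim is to exclude ties by a condition on $A$ alone, and to do so for all penalty parameters at once. We call $A$ \emph{$\kappa$-separated} if the $\kappa$-th and $(\kappa+1)$-st eigenvalues of $SAS$ differ for every positive diagonal matrix $S$. Oscillatory matrices have this property for all $\kappa<n$, however far they are from having low rank. We prove the following results.
\begin{itemize}
\item[(a)] If $A$ is $\kappa$-separated, then \eqref{P} has a unique solution and no duality gap (Theorem~\ref{T:path}). The inexact method of \cite{KL} converges to this solution from every starting point, provided that the penalty starts small and tends to infinity slowly, and the tolerances are small and tend to zero (Theorem~\ref{T:main}).
\item[(b)] For correlation matrices with nonnegative minors of order $\kappa$, an $\varepsilon$-optimal solution can be computed in polynomial time, with $\kappa$ part of the input (Theorem~\ref{T:poly}). If instead all minors of order less than $\kappa$ are nonnegative, the problem is NP-hard for each fixed $\kappa$ (Theorem~\ref{T:hard}).
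\item[(c)] For $A=(\rho^{|i-j|})$ with $0<\rho<1$ and fixed $\kappa$, a suitable schedule reaches distance $\varepsilon$ from the solution with a number of projections polynomial in $n/(\rho(1-\rho))$ and $1/\varepsilon$ (Theorem~\ref{T:exp}). This covers the test family (P2) of \cite{KL,ZL}.
\end{itemize}

The main observation is that every entry of the multiplier $y$ lies below the $\kappa$-th eigenvalue of $A+\Diag y$. Sylvester's law of inertia then converts the additive perturbation $A+\Diag y$, which destroys total positivity, into a scaling $SAS$, which preserves it. The spectral theory of oscillatory matrices is due to Gantmacher and Krein \cite{GK}. It has been used to explain the shape of the principal components of interest rates \cite{LP}. Nondegeneracy under all diagonal potentials plays a similar role in density functional theory on chains \cite{PvL}.

Section~\ref{S:pre} collects basic facts. Section~\ref{S:path} studies the global minimizers of the penalty subproblems, and Section~\ref{S:alg} shows that the algorithm tracks them. Section~\ref{S:inst} treats particular classes of targets and proves (b) and (c). Section~\ref{S:con} discusses the limits of the results.

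\section{Preliminaries}\label{S:pre}

Eigenvalues are ordered as $\lambda_1(M)\ge\dots\ge\lambda_n(M)$, and $a^\pm:=\max\{\pm a,0\}$. If $\rank A\le\kappa$, then $A$ solves \eqref{P}, so we assume $1\le\kappa<\rank A$. We write $f^*$ for the optimal value and use the constants
\[
 \Lambda:=\sqrt n\,\tr A,\qquad \theta:=\frac{\min_i d_i}{\Lambda}\in(0,1),\qquad
 \sigma:=\frac{\lambda_{\kappa+1}(A)^2}{4\Lambda}\in(0,\Lambda).
\]
A feasible $X$ satisfies $\ip XA\ge0$ and $\|X\|\le\tr A$. Hence $f^*\le\Lambda^2$.

By the Eckart--Young theorem for semidefinite matrices, the set $\Pi_D(M)$ of projections of $M$ onto $D$ consists of the matrices $\sum_{j\le\kappa}\lambda_j(M)^+v_jv_j^T$, where $v_1,\dots,v_n$ is any correspondingly ordered orthonormal eigenbasis; see, e.g., \cite{GS}.

\begin{lemma}\label{L:normal}
Let $Y\in D$, $N\in\mathbb S^n$ and $c>0$ satisfy $NY=0$ and $N\preceq c\lambda_\kappa(Y)I$. Then $\ip N{Y'-Y}\le\frac c2\|Y'-Y\|^2$ for all $Y'\in D$.
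\end{lemma}

\begin{proof}
We have $Y\in\Pi_D(Y+N/c)$. Now expand $\|N/c\|^2\le\|Y+N/c-Y'\|^2$.
\end{proof}

For problem \eqref{P}, the penalty function of \cite{KL} is
\[
 q_\tau(X,Y):=f(X)+\frac\tau2\big(\|X-Y\|^2+\|\diag X-d\|^2\big).
\]
We also use
\[
 Q_\tau:=\frac{1+\tau}{\tau}\,q_\tau,\qquad
 F_\omega(Y):=f(Y)+\frac\omega2\|\diag Y-d\|^2,\qquad
 \omega(\tau):=\frac{\tau^2}{1+2\tau}.
\]
The next lemma eliminates the variable $X$.

\begin{lemma}\label{L:reduce}
Let $\tau>0$ and $\omega=\omega(\tau)$. Then $\min_XQ_\tau(X,Y)=F_\omega(Y)$. If $\|\nabla_Xq_\tau(X,Y)\|\le\delta$ and $Y\in\Pi_D(X)$, then $N:=(1+\tau)(X-Y)$ satisfies $NY=0$, and
\[
 \|\nabla F_\omega(Y)+N\|\le\delta,\qquad
 Q_\tau(X,Y)\le F_\omega(Y)+\frac{\delta^2}{2\tau},\qquad
 \|X-A\|\le\delta+\tau\|Y-A\|.
\]
\end{lemma}

\begin{proof}
Let $\hat X$ minimize $q_\tau(\cdot,Y)$. The entries of $\hat X-A$ are those of $Y-A$, multiplied by $\tau/(1+\tau)$ off the diagonal and by $\tau/(1+2\tau)$ on it. Substitution gives $Q_\tau(\hat X,Y)=F_\omega(Y)$ and $\nabla F_\omega(Y)=(1+\tau)(Y-\hat X)$. The function $q_\tau(\cdot,Y)$ is strongly convex with modulus $1+\tau$, so
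\[
 \|X-\hat X\|\le\frac{\delta}{1+\tau},\qquad q_\tau(X,Y)-q_\tau(\hat X,Y)\le\frac{\delta^2}{2(1+\tau)}.
\]
The three inequalities follow. The description of $\Pi_D$ gives $NY=0$.
\end{proof}

\begin{definition}
The matrix $A$ is \emph{$\kappa$-separated} if $\lambda_\kappa(SAS)>\lambda_{\kappa+1}(SAS)$ for every diagonal matrix $S\succ0$.
\end{definition}

Let $A^{(\kappa)}$ be the compound matrix, whose entries are the minors $\det A[I,J]$ with $|I|=|J|=\kappa$. Part (a) below is the classical argument of \cite{GK}.

\begin{proposition}\label{P:compound}
\begin{itemize}
\item[(a)] If $A^{(\kappa)}$ is entrywise nonnegative and irreducible, then $A$ is $\kappa$-separated.
\item[(b)] If $A^{(\kappa)}$ is entrywise positive, then every diagonal $S\succ0$ satisfies
\[
 1-\frac{\lambda_{\kappa+1}(SAS)}{\lambda_\kappa(SAS)}\ \ge\ \beta(A):=\min_{I,J}\frac{\det A[I,J]}{\sqrt{\det A[I,I]\det A[J,J]}}.
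\]
\end{itemize}
\end{proposition}

\begin{proof}
The matrix $C:=(SAS)^{(\kappa)}$ is positive semidefinite and arises from $A^{(\kappa)}$ by a positive diagonal congruence. Its eigenvalues are the products of $\kappa$ eigenvalues of $SAS$. Thus $\lambda_2(C)/\lambda_1(C)=\lambda_{\kappa+1}(SAS)/\lambda_\kappa(SAS)$, and (a) follows from the Perron--Frobenius theorem.

For (b), put $c_I:=\sqrt{C_{II}}$, so that $\beta(A)c_Ic_J\le C_{IJ}\le c_Ic_J$. Let $\varphi>0$ be a Perron vector of $C$. The stochastic matrix with entries
\[
 \frac{C_{IJ}\varphi_J}{(C\varphi)_I}\ \ge\ \beta(A)\frac{c_J\varphi_J}{\ip c\varphi}
\]
is similar to $C/\lambda_1(C)$. By Doeblin's bound, its second eigenvalue is at most $1-\beta(A)$.
\end{proof}

A matrix is \emph{totally positive} if all its minors are positive. It is \emph{oscillatory} if all its minors are nonnegative and some power of it is totally positive. Since compounds are multiplicative, an oscillatory $A$ satisfies (a) for every $\kappa<n$. For $t_1<\dots<t_n$, the matrix $(e^{-|t_i-t_j|})$ is oscillatory and $(e^{-(t_i-t_j)^2})$ is totally positive \cite{GK,Pin}. The former family contains the interest rate correlation models of \cite{SC}.

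\section{The Penalty Path}\label{S:path}

We treat the minimization of $F_\omega$ over $D$ and problem \eqref{P} together, the latter as the case $\omega=\infty$. The first lemma does not require separation. Its key assertion is the last inequality in \eqref{E:bounds}.

\begin{lemma}\label{L:dual}
For every $\omega\in[0,\infty]$ there are $y\in\mathbb R^n$ and $X\in\conv\Pi_D(M)$, where $M:=A+\Diag y$, such that
\begin{equation}\label{E:mult}
 y=\omega(d-\diag X)\ \text{ if }\omega<\infty,\qquad \diag X=d\ \text{ if }\omega=\infty,
\end{equation}
and such that $\lambda:=\lambda_\kappa(M)$ satisfies
\begin{equation}\label{E:bounds}
 \sigma\le\lambda\le\lambda_1(M)\le\Lambda,\qquad |y_i|\le\Lambda/\theta,\qquad \lambda-y_i\ge\theta\lambda\quad(i=1,\dots,n).
\end{equation}
\end{lemma}

\begin{proof}
For $\omega=0$, take $y=0$ and $X\in\Pi_D(A)$. For $\omega>0$, consider the convex functions
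\[
 h(M):=\max_{Y\in D}\big\{\ip MY-\tfrac12\|Y\|^2\big\},\qquad
 \psi(y):=h(A+\Diag y)-\ip yd+\frac{\|y\|^2}{2\omega}.
\]
Let $a:=\max_iy_i^+$. Testing with the matrices $ae_ie_i^T$ gives
\[
 \psi(y)\ge\tfrac12a^2-a\tr A+\textstyle\sum_id_iy_i^-.
\]
Hence $\psi$ has a minimizer $y$. From $\psi(y)\le\psi(0)\le\frac12(\tr A)^2$ we get $\sum_id_iy_i^-\le\Lambda^2$, so $y_i\ge-\Lambda/\theta$. Danskin's theorem gives $\partial h(M)=\conv\Pi_D(M)$. The condition $0\in\partial\psi(y)$ therefore provides an $X$ satisfying \eqref{E:mult}.

Put $Z:=M-X$. In all cases, \eqref{E:mult} implies
\begin{equation}\label{E:ZA}
 \ip Z{A-X}=\|A-X\|^2+\ip y{d-\diag X}\ge\|A-X\|^2.
\end{equation}
If $\lambda\le0$, then $X\in D$ is the positive part of $M$, so $Z\preceq0$ and $ZX=0$. Then \eqref{E:ZA} gives $A=X$, contrary to $\rank A>\kappa$. Thus $\lambda>0$.

Split $\mathbb R^n$ into the spectral subspaces of $M$ for the eigenvalues above, equal to, and below $\lambda$. The matrix $X$ is block diagonal for this splitting. Its first block agrees with that of $M$, its second lies between $0$ and $\lambda I$, and its third is zero. Also, $\tr X=\sum_{j\le\kappa}\lambda_j(M)$. Consequently,
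\begin{equation}\label{E:blocks}
 \ip ZX\ge0,\qquad \lambda_{\kappa+1}(X)\le\lambda,\qquad \lambda_1(M)\le\tr X,\qquad
 Z+\frac{\lambda}{\lambda_1(M)}X\preceq\lambda I.
\end{equation}

For $\omega<\infty$, the first of these inequalities reads
\[
 \ip{A-X}X+\omega\ip{d-\diag X}{\diag X}\ge0.
\]
It forces $\|X\|\le\|A\|$ or $\|\diag X\|\le\|d\|$. Thus $\|\diag X\|\le\|A\|\le\tr A$, which also holds for $\omega=\infty$. It follows that $\lambda_1(M)\le\tr X\le\Lambda$.

Next, \eqref{E:ZA} and \eqref{E:blocks} give $\|A-X\|^2\le\ip ZA\le\lambda\Lambda$. By Weyl's inequality, $\lambda_{\kappa+1}(A)\le\lambda+\sqrt{\lambda\Lambda}\le2\sqrt{\lambda\Lambda}$. This is the bound $\lambda\ge\sigma$.

Finally, the diagonal entries of the last inequality in \eqref{E:blocks} yield
\[
 \lambda-y_i\ge d_i-(1-\lambda/\Lambda)X_{ii}.
\]
If $X_{ii}\le d_i$, the right-hand side is at least $\lambda d_i/\Lambda\ge\theta\lambda$. If $X_{ii}>d_i$, then $y_i\le0$ by \eqref{E:mult}, and $\lambda-y_i\ge\lambda$. In both cases we also obtain $y_i<\lambda\le\Lambda/\theta$.
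\end{proof}

For each $\omega$, fix such a pair and denote it by $(y_\omega,Y_\omega)$. Let $M_\omega$ and $Z_\omega=M_\omega-Y_\omega$ be the associated matrices, and define
\[
 W_\omega:=\lambda_\kappa(M_\omega)I-\Diag y_\omega\succ0,\qquad B_\omega:=W_\omega^{-1/2}AW_\omega^{-1/2}.
\]
The matrix $M_\omega-\lambda_\kappa(M_\omega)I=A-W_\omega$ is congruent to $B_\omega-I$. By Sylvester's law of inertia,
\begin{equation}\label{E:one}
 \lambda_\kappa(B_\omega)=1.
\end{equation}

\begin{theorem}\label{T:path}
Let $A$ be $\kappa$-separated. There is $\beta\in(0,1]$ with $\lambda_{\kappa+1}(B_\omega)\le1-\beta$ for all $\omega\in[0,\infty]$. For any such $\beta$ and $g:=\theta\beta$, the following statements hold.
\begin{itemize}
\item[(a)] For all $\omega\in[0,\infty]$, we have $\lambda_{\kappa+1}(M_\omega)\le(1-g)\lambda_\kappa(M_\omega)$ and $\Pi_D(M_\omega)=\{Y_\omega\}$.
\item[(b)] For $\omega<\infty$ and $Y\in D$, we have $F_\omega(Y)\ge F_\omega(Y_\omega)+\frac g2\|Y-Y_\omega\|^2$.
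\item[(c)] The matrix $X^*:=Y_\infty$ is the unique solution of \eqref{P}, and
\[
 f(Y)-\ip{y_\infty}{\diag Y-d}\ge f^*+\frac g2\|Y-X^*\|^2\qquad\text{for all }Y\in D.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{E:bounds}, the diagonal entries of all $W_\omega$ lie in $[\theta\sigma,2\Lambda/\theta]$. On this compact set of diagonal matrices $W$, the ratio $\lambda_{\kappa+1}/\lambda_\kappa$ of $W^{-1/2}AW^{-1/2}$ is continuous and less than one. Together with \eqref{E:one}, this gives $\beta$.

Write $\lambda=\lambda_\kappa(M_\omega)$. The matrix
\[
 M_\omega-\lambda I+\beta W_\omega=W_\omega^{1/2}\big(B_\omega-(1-\beta)I\big)W_\omega^{1/2}
\]
has at most $\kappa$ positive eigenvalues. Since $\beta W_\omega\succeq g\lambda I$, so does $M_\omega-(1-g)\lambda I$. This proves (a).

In particular, $Y_\omega\in D$, $\lambda_\kappa(Y_\omega)=\lambda$, $Z_\omega Y_\omega=0$ and $Z_\omega\preceq(1-g)\lambda I$. For $Y\in D$ and $H:=Y-Y_\omega$, Lemma~\ref{L:normal} gives
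\[
 f(Y)-f(Y_\omega)-\ip{y_\omega}{\diag H}=\tfrac12\|H\|^2-\ip{Z_\omega}H\ge\frac g2\|H\|^2.
\]
For $\omega=\infty$, this proves (c). For $\omega<\infty$, convexity and \eqref{E:mult} show that the penalty term of $F_\omega$ increases by at least $-\ip{y_\omega}{\diag H}$ from $Y_\omega$ to $Y$. This proves (b).
\end{proof}

Separation is invariant under $A\mapsto SAS$. If it fails, then $\Pi_D(SAS)$ is not a singleton for some $S$. It is therefore equivalent to uniqueness of the minimizer of $F_\omega$ over $D$ for all $\omega\ge0$ and all diagonal weights.

\section{Algorithm and Convergence}\label{S:alg}

We analyze the following form of the method from \cite{KL}.

\begin{algorithm}[Inexact Penalty Decomposition]\label{A}\leavevmode
\begin{itemize}
\item[(S.0)] Take any $(X^0,Y^0)\in\mathbb S^n\times\mathbb S^n$ and $\tau_0>0$. Let $k:=0$.
\item[(S.1)] Select $\delta_k>0$ and find $(X^{k+1},Y^{k+1})$ with
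\[
 \|\nabla_Xq_{\tau_k}(X^{k+1},Y^{k+1})\|\le\delta_k,\qquad Y^{k+1}\in\Pi_D(X^{k+1}),
\]
and, if $k\ge1$, with $q_{\tau_k}(X^{k+1},Y^{k+1})\le q_{\tau_k}(X^k,Y^k)$.
\item[(S.2)] Select $\tau_{k+1}>\tau_k$, increase $k$ by one, and return to (S.1).
\end{itemize}
\end{algorithm}

Step (S.1) asks only for approximate stationarity and descent. The inexact alternating minimization of \cite[Sect.~4]{KL}, started at $(X^k,Y^k)$, delivers such a point after finitely many steps. (For $k=0$, first replace $Y^0$ by a projection of $X^0$.)

Throughout this section, $A$ is $\kappa$-separated, $g$ is as in Theorem~\ref{T:path}, and
\[
 r:=\frac{g\theta^2\sigma}{27},\qquad \eta:=\frac{gr^2}{12\Lambda^2}.
\]
Note that $r\le\min_id_i/27$, $\eta\Lambda\le r$ and $\eta<10^{-3}$.

The subproblems become ill-conditioned as $\omega\to\infty$. Nevertheless, the following error bound holds in a neighborhood whose radius is independent of $\omega$.

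\begin{lemma}\label{L:eb}
Let $\omega<\infty$, $Y\in D$ and $N\in\mathbb S^n$ with $NY=0$. Put $H:=Y-Y_\omega$ and $R:=\nabla F_\omega(Y)+N$. If $\|H\|\le r$ and $\|R\|\le r$, then
\[
 \frac g2\|H\|^2\le F_\omega(Y)-F_\omega(Y_\omega)\le\|R\|\,\|H\|.
\]
\end{lemma}

\begin{proof}
The first inequality is Theorem~\ref{T:path}(b). For the second, put $z:=-\omega\diag H$. Since $\nabla F_\omega(Y_\omega)=-Z_\omega$, we have
\[
 N=Z_\omega+R-H+\Diag z.
\]
We claim that $|z_i|\le24r/\theta^2$ for every $i$.

Suppose first that $Y_{ii}\ge d_i/4$. From $NY=0$ and $Z_\omega Y_\omega=0$ we obtain
\[
 -z_iY_{ii}=(Z_\omega H)_{ii}+\big((R-H)Y\big)_{ii}.
\]
By \eqref{E:bounds}, the spectral norms of $Z_\omega$ and $Y$ are at most $2\Lambda/\theta$ and $2\Lambda$. The right-hand side thus has modulus at most $6\Lambda r/\theta$, and the claim follows from $d_i\ge\theta\Lambda$.

Suppose now that $Y_{ii}<d_i/4$. Then $(Y_\omega)_{ii}\le d_i/2$, so $\omega d_i/2\le(y_\omega)_i\le\Lambda$. Hence $\omega\le2/\theta$ and $|z_i|\le2r/\theta$. This proves the claim.

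With $\lambda=\lambda_\kappa(Y_\omega)\ge\sigma$, we conclude that
\[
 \lambda_1(N)\le(1-g)\lambda+26r/\theta^2\le\lambda-r\le\lambda_\kappa(Y).
\]
Lemma~\ref{L:normal} applies with $c=1$. For every $Y'\in D$ it gives
\begin{equation}\label{E:cert}
 F_\omega(Y')-F_\omega(Y)\ge\ip{R-N}{Y'-Y}+\tfrac12\|Y'-Y\|^2\ge\ip R{Y'-Y}.
\end{equation}
It remains to take $Y'=Y_\omega$.
\end{proof}

\begin{theorem}\label{T:main}
Let $A$ be $\kappa$-separated, and run Algorithm~\ref{A} from any starting point with
\[
 \tau_0\le\eta,\qquad \tau_{k+1}\le(1+\eta)\tau_k,\qquad \delta_k\le\Lambda\tau_0\qquad(k\ge0).
\]
Then, for all $k\ge0$,
\begin{equation}\label{E:rate}
 \|Y^{k+1}-X^*\|\le\frac{2\delta_k}{g}+\frac{\sqrt n\,\Lambda}{\theta\sqrt{g\,\omega(\tau_k)}}.
\end{equation}
If $\tau_k\to\infty$ and $\delta_k\to0$, then $\{X^k\}$ and $\{Y^k\}$ both converge to the global minimizer $X^*$ of \eqref{P}.
\end{theorem}

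\begin{proof}
Let $\omega_k:=\omega(\tau_k)$ and $\phi_k:=\min_DF_{\omega_k}$. The sequence $\{\phi_k\}$ is nondecreasing and bounded by $f^*\le\Lambda^2$. We prove by induction that
\begin{equation}\label{E:ind}
 F_{\omega_k}(Y^{k+1})\le\phi_k+6\eta\Lambda^2.
\end{equation}

Let $\Delta:=\dist(A,D)\le\Lambda$. Since $Y^1\in\Pi_D(X^1)$, Lemma~\ref{L:reduce} gives
\[
 \|Y^1-A\|\le\Delta+2\|X^1-A\|\le\Delta+2\eta\Lambda+2\eta\|Y^1-A\|.
\]
Thus $\|Y^1-A\|\le\Delta+5\eta\Lambda$, whatever the starting point. Using $\omega_0\le\eta$ and $\phi_0\ge\Delta^2/2$, we get
\[
 F_{\omega_0}(Y^1)\le\tfrac12(1+\eta)(\Delta+5\eta\Lambda)^2\le\phi_0+6\eta\Lambda^2.
\]

Assume \eqref{E:ind} for some $k$. As $6\eta\Lambda^2=gr^2/2$, Theorem~\ref{T:path}(b) yields $\|Y^{k+1}-Y_{\omega_k}\|\le r$. Moreover, $\delta_k\le\eta\Lambda\le r$. Lemmas~\ref{L:reduce} and~\ref{L:eb} therefore give
\begin{gather}
 \|Y^{k+1}-Y_{\omega_k}\|\le2\delta_k/g,\label{E:track}\\
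 Q_{\tau_k}(X^{k+1},Y^{k+1})\le\phi_k+\delta_kr+\frac{\delta_k^2}{2\tau_k}\le\phi_k+\tfrac32\eta\Lambda^2.\label{E:Q}
\end{gather}
We have $Q_{\tau_{k+1}}\le(1+\eta)Q_{\tau_k}$ everywhere, because $f\ge0$. By the descent condition in (S.1),
\begin{align*}
 F_{\omega_{k+1}}(Y^{k+2})&\le Q_{\tau_{k+1}}(X^{k+2},Y^{k+2})\le Q_{\tau_{k+1}}(X^{k+1},Y^{k+1})\\
 &\le(1+\eta)\big(\phi_k+\tfrac32\eta\Lambda^2\big)\le\phi_{k+1}+4\eta\Lambda^2.
\end{align*}
This completes the induction, so \eqref{E:track} and \eqref{E:Q} hold for all $k$.

Now let $0<\omega<\infty$ and $v:=\diag Y_\omega-d$. Theorem~\ref{T:path}(c) and $F_\omega(Y_\omega)\le f^*$ imply
\[
 \frac g2\|Y_\omega-X^*\|^2\le-\ip{y_\infty}v-\frac\omega2\|v\|^2\le\frac{\|y_\infty\|^2}{2\omega}\le\frac{n\Lambda^2}{2\theta^2\omega}.
\]
Together with \eqref{E:track}, this proves \eqref{E:rate}. Finally, \eqref{E:Q} gives $\|X^{k+1}-Y^{k+1}\|^2\le4\Lambda^2/(1+\tau_k)$, and the convergence assertion follows.
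\end{proof}

\begin{corollary}\label{C:count}
Let $A$ be a $\kappa$-separated correlation matrix and $\varepsilon\in(0,1)$. Take $X^0=A$, $Y^0\in\Pi_D(A)$, $\tau_k=\eta(1+\eta)^k$ and $\delta_k=\delta:=\min\{\eta\Lambda,g\varepsilon/4\}$. Carry out (S.1) by alternating exact minimization in $X$ and projection onto $D$. Then $\|Y^k-X^*\|\le\varepsilon$ after a number of projections polynomial in $n$, $1/g$, $1/\sigma$ and $1/\varepsilon$.
\end{corollary}

\begin{proof}
Here $\Lambda=1/\theta=n^{3/2}$, so $1/\eta$ and $1/\delta$ are polynomially bounded. By \eqref{E:rate}, so are the required penalty and the number of outer iterations. The preceding proof shows that each inner loop starts with $q_{\tau_k}\le2\Lambda^2$. As long as the gradient test fails, an inner iteration lowers the nonnegative function $q_{\tau_k}$ by at least $\delta^2/(2+4\tau_k)$.
\end{proof}

\section{Particular Instances}\label{S:inst}

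From now on, $A$ is a correlation matrix.

\subsection{Nonnegative Minors of Order $\kappa$}

The constant $g$ can be very small. A semidefinite program reduces the dependence on it to $\log(1/g)$, which also allows us to drop irreducibility. We use the following consequence of the ellipsoid method \cite{GLS}, as stated in \cite{dKV}. Suppose that the feasible set of a rational semidefinite program lies between two given concentric rational balls in the affine space defined by its equations. Then a rational feasible point that is optimal up to $\zeta$ can be found in time polynomial in the length of these data and $\log(1/\zeta)$.

\begin{theorem}\label{T:poly}
Given a rational correlation matrix $A$, an integer $\kappa$ such that all $\kappa\times\kappa$ minors of $A$ are nonnegative, and $\varepsilon\in(0,1)$, one can compute a rational feasible point $X$ of \eqref{P} with $f(X)\le f^*+\varepsilon$ in time polynomial in the length of $A$ and $\log(1/\varepsilon)$.
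\end{theorem}

\begin{proof}
If $\rank A\le\kappa$, return $A$. Otherwise, let $\xi\le1/2$ be rational and of order $\varepsilon/n^{c}$, where $c$ is a sufficiently large absolute constant.

We first make the minors positive. The matrix $T:=(t^{(i-j)^2})$ is totally positive for $0<t<1$. Choose a rational $t$ of order $\xi/n^2$ such that $A':=TAT$ satisfies $\|A'-A\|\le\xi$. Some minor of $A$ of order $\kappa$ is positive, so all those of $A'$ are positive by the Cauchy--Binet formula.

Apply Theorem~\ref{T:path} to $A'$ and $d':=\diag A'$, with $\beta=\beta(A')$ from Proposition~\ref{P:compound}(b). Let $g,\sigma,y_\infty,M_\infty$ refer to this problem, and let $f'$ be its optimal value. The matrix $A'$ has polynomial length. Its nonzero minors and eigenvalues are therefore at least $2^{-\mathrm{poly}}$, and the same a priori bound holds for $g$ and $\sigma$. Rescaling a solution of \eqref{P} to have diagonal $d'$ shows that $f'\le f^*+n^{O(1)}\xi$.

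Consider the following version of the relaxation in \cite{GRG}, with $X,U,P\in\mathbb S^n$:
\begin{align*}
 \min\quad&\Psi:=\tfrac12\tr U-\ip{A'}X+\tfrac12\|A'\|^2\\
 \text{s.t.}\quad&\begin{pmatrix}U&X\\X&P\end{pmatrix}\succeq0,\quad X\succeq0,\quad P\preceq I,\quad \tr P\le\kappa,\quad\tr U\le10n^2,\quad\diag X=d'.
\end{align*}
Its value is at most $f'$: take the solution $X$ of the rank-constrained problem, $U=X^2$, and the orthogonal projector $P$ onto the range of $X$. The feasible set is polynomially bounded. It contains a relative ball of inverse polynomial radius about $(X,U,P)=(\Diag d',9nI,I/(2n))$. We can thus compute, in polynomial time, a feasible point with $\Psi\le f'+\zeta$, where
\[
 \zeta\le\min\{\xi,\ g\sigma^2\xi^2/(20n^2)\}.
\]

We show that this $X$ is close to $D$. Express $X,U,P$ in an ordered eigenbasis of $M_\infty$, with eigenvalues $m_j$. Since $0\le X_{jj}\le\sqrt{U_{jj}P_{jj}}$, we have $\frac12U_{jj}-m_jX_{jj}\ge-\frac12(m_j^+)^2P_{jj}$. Furthermore,
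\[
 \ip{A'}X=\ip{M_\infty}X-\ip{y_\infty}{d'},\qquad
 f'=\tfrac12\|A'\|^2+\ip{y_\infty}{d'}-\tfrac12\sum_{j\le\kappa}m_j^2.
\]
Using $0\le P_{jj}\le1$ and $\tr P\le\kappa$, we obtain
\[
 2\zeta\ge\sum_{j\le\kappa}m_j^2-\sum_j(m_j^+)^2P_{jj}
 \ge\sum_{j>\kappa}\big(m_\kappa^2-(m_j^+)^2\big)P_{jj}\ge g\sigma^2\sum_{j>\kappa}P_{jj}.
\]
The inequalities of Ky Fan and Cauchy--Schwarz now give
\[
 \dist(X,D)\le\sum_{j>\kappa}\lambda_j(X)\le\sum_{j>\kappa}X_{jj}\le\Big(\tr U\sum_{j>\kappa}P_{jj}\Big)^{1/2}\le\xi.
\]
Also, $P\preceq I$ implies $U\succeq X^2$, so $\frac12\|X-A'\|^2\le\Psi\le f'+\xi$.

Finally, return to the original basis. An approximate eigendecomposition gives, in polynomial time, a rational $V\in\mathbb R^{n\times\kappa}$ with $\|VV^T-X\|\le2\xi$. The rows of $V$ have norm $1+O(\xi)$. By stereographic projection, we replace them by rational unit vectors at distance $O(\xi)$. Their Gram matrix is feasible for \eqref{P} and has objective value at most $f^*+n^{O(1)}\xi\le f^*+\varepsilon$.
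\end{proof}

\subsection{Nonnegative Minors of Lower Order}

The order $\kappa$ in Theorem~\ref{T:poly} cannot be lowered unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{T:hard}
For every fixed $\kappa\ge1$ there is $\alpha>0$ such that approximating $f^*$ within $n^{-\alpha}$ is NP-hard for rational correlation matrices whose minors of order less than $\kappa$ are all nonnegative.
\end{theorem}

\begin{proof}
We reduce from the unweighted maximum cut problem \cite{GJS}. Let $E$ be the adjacency matrix of a graph with $m\ge2$ vertices. Then $\Gamma:=I-E/m$ is a correlation matrix. For $x\in\{\pm1\}^m$,
\[
 \Phi(x):=\tfrac12\|xx^T-\Gamma\|^2=\text{const}-\tfrac4m\operatorname{cut}(x),\qquad \Phi(x)\le2m^2.
\]
For $\kappa=1$, it suffices to take $A=\Gamma$.

Let $p:=\kappa-1\ge1$. Implied constants may depend on $\kappa$. The vectors $(1,j,\dots,j^{p-1})$, $j=1,\dots,p+m$, are the rows of a totally positive integer matrix. After normalizing them, their Gram matrix has all minors of order at most $p$ bounded below by $m^{-O(1)}$, by the Cauchy--Binet formula. Replace the normalized vectors by rational unit vectors at a sufficiently small inverse polynomial distance. Their Gram matrix $G$ satisfies a bound of the same form. Partition $G$ into blocks of sizes $p$ and $m$. Then $\|G_{11}^{-1}\|=O(1)$ and $G_{22}=G_{21}G_{11}^{-1}G_{12}$.

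Choose rationals $c,s>0$ of polynomial length with $c^2+s^2=1$, where $s$ is of sufficiently small inverse polynomial size. The correlation matrix
\[
 A^\circ:=\begin{pmatrix}G_{11}&cG_{12}\\cG_{21}&c^2G_{22}+s^2\Gamma\end{pmatrix}
\]
then has positive minors up to order $p$. Form $A$ by repeating each of the first $p$ indices $K$ times consecutively. Every minor of $A$ is zero or a minor of $A^\circ$, so $A$ belongs to the stated class. Replacing $\Gamma$ by $xx^T$ produces a feasible matrix. Hence $f^*\le s^4\min\Phi\le2m^2$.

Conversely, let $X$ be optimal. For $\ell=1,\dots,K$, consider its principal submatrix on the $\ell$-th copies of the first $p$ indices together with the last $m$ indices. Outside their last diagonal block, these submatrices occupy disjoint positions. One of them, say $X^\circ$, therefore satisfies
\[
 \|X^\circ_{11}-G_{11}\|^2+\|X^\circ_{12}-cG_{12}\|^2\le\xi^2:=4m^2/K.
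\]
For small $\xi$, the block $X^\circ_{11}$ is invertible. Since $X^\circ\succeq0$ has rank at most $p+1$, the Schur complement of this block has the form $zz^T$. Thus, entrywise,
\[
 X^\circ_{22}=c^2G_{22}+zz^T+O(\xi).
\]
The unit diagonal gives $z_i^2=s^2+O(\xi)$. Let $x$ be a sign vector of $z$. As $|z_iz_j|$ lies between $z_i^2$ and $z_j^2$, we get $zz^T=s^2xx^T+O(\xi)$ entrywise. It follows that
\[
 f^*\ge\tfrac12\|X^\circ_{22}-A^\circ_{22}\|^2\ge s^4\min\Phi-O(m^2\xi).
\]
A polynomially large $K$ makes the error term at most $s^4/m$. The possible values of $s^4\Phi$ are $4s^4/m$ apart, so an approximation of $f^*$ within $s^4/m$ determines the size of a maximum cut.
\end{proof}

\subsection{Exponential Correlations}

For the following targets, penalty decomposition itself needs only polynomially many projections. The choice $\rho=e^{-1}$ gives the family (P2) in \cite{KL,ZL}.

\begin{theorem}\label{T:exp}
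Let $A=(\rho^{|i-j|})$ with $0<\rho<1$, let $1\le\kappa<n$, and put $L:=n/(\rho(1-\rho))$. Then one can take $g=L^{-O(\kappa)}$ in Theorem~\ref{T:path}. The method of Corollary~\ref{C:count} reaches $\|Y^k-X^*\|\le\varepsilon$ after $L^{O(\kappa)}\varepsilon^{-O(1)}$ projections. All implied constants are absolute.
\end{theorem}

\begin{proof}
The matrix $A$ is oscillatory, hence $\kappa$-separated. The matrix $\frac{1-\rho^2}{\rho}A^{-1}$ is tridiagonal with off-diagonal entries $-1$. Its diagonal entries are $\rho+1/\rho$, except for $1/\rho$ at both ends. The absolute row sums of both $A$ and $A^{-1}$ are at most $\bar a:=(1+\rho)/(1-\rho)$. In particular, $\lambda_n(A)\ge1/\bar a$ and $\theta\sigma\ge L^{-O(1)}$.

Fix $\omega$, omit it from the notation, and write $W=\Diag w$. By Corollary~\ref{C:count}, it suffices to prove that $t:=1/\lambda_{\kappa+1}(B)$ satisfies $t-1\ge L^{-O(\kappa)}$.

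We first show that $w_i\le\bar a$ for all $i$. With $\lambda=\lambda_\kappa(M)$, we have $(A-W)Y=Y^2-\lambda Y\succeq0$. Hence
\[
 w_iY_{ii}\le(AY)_{ii}\le\bar a\max_jY_{jj}.
\]
This proves the bound at every index that maximizes $Y_{ii}$. If $\omega=\infty$, all indices do. If $\omega<\infty$, such an index also maximizes $w_i=\lambda-\omega+\omega Y_{ii}$. Consequently, the numbers
\[
 b_i:=\frac{1-\rho^2}{\rho w_i},\qquad p_i:=b_i-\frac{(1-\rho)^2}{\rho}
\]
satisfy $p_i\ge0$ and $L^{-O(1)}\le b_i\le L^{O(1)}$.

Next, we bound the solutions of
\begin{equation}\label{E:rec}
 z_{i+1}-2z_i+z_{i-1}=-p_iz_i.
\end{equation}
For $1\le j<n$, let $z=z^{(j)}$ be the solution on $\{j,\dots,n\}$ with $z_j=0$ and $z_{j+1}=1$. Call a maximal interval on which $z$ has a constant nonzero sign a \emph{run}. The tridiagonal matrix $J:=\frac{1-\rho^2}{\rho}(A^{-1}-W^{-1})$ has interior diagonal entries $2-p_i$. It is congruent to $B^{-1}-I$, so it has exactly $\kappa$ nonpositive eigenvalues. Let $x$ be the restriction of $z$ to a run $[a,a']$ with $a'<n$, extended by zero. By \eqref{E:rec},
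\[
 x^TJx=z_{a-1}z_a+z_{a'}z_{a'+1}\le0.
\]
The vectors belonging to every second such run are mutually $J$-orthogonal. They span a subspace on which $J$ is negative semidefinite, so there are at most $\kappa$ of them. Thus $z$ has at most $2\kappa+1$ runs.

On a positive run starting at $a$, the increments of $z$ are nonincreasing because $p_i\ge0$. Negative runs are symmetric. Hence $|z_i|\le2n\max\{|z_{a-1}|,|z_a|\}$ throughout the run. Two consecutive zeros are impossible, so the next run starts at most two steps after the present one ends. Each step of \eqref{E:rec} multiplies the running maximum of $|z|$ by at most $3+\max_ip_i$. Altogether,
\begin{equation}\label{E:transfer}
 |z^{(j)}_i|\le L^{O(\kappa)}\qquad(j\le i\le n).
\end{equation}

Finally, choose nonzero vectors $u,v$ with $A^{-1}u=W^{-1}u$ and $A^{-1}v=tW^{-1}v$. Their first entries are nonzero by tridiagonality, so we normalize $u_1=v_1=1$ and put $u_0=v_0=\rho$. For $1\le i<n$, the vector $u$ satisfies \eqref{E:rec}, and $v$ satisfies it with the additional term $-(t-1)b_iv_i$ on the right. Therefore
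\[
 v_i-u_i=-(t-1)\sum_{1\le j<i}z_i^{(j)}b_jv_j,
\]
and \eqref{E:transfer} gives $\|v-u\|\le(t-1)L^{O(\kappa)}\|v\|$. On the other hand, $t\ne1$ implies $\sum_ib_iu_iv_i=0$. Hence $\sum_ib_i(v_i-u_i)^2\ge\sum_ib_iv_i^2$, and $\|v-u\|\ge L^{-O(1)}\|v\|$. Comparing the two estimates gives $t-1\ge L^{-O(\kappa)}$.
\end{proof}

\section{Conclusions}\label{S:con}

For problem \eqref{P} with a $\kappa$-separated target, the question raised in \cite{KL} has a positive answer. A small initial penalty removes the influence of the starting point, and slow growth keeps the inexact iterates near the unique global minimizers of the subproblems. No multiplier updates are needed. Among conditions requiring nonnegative minors up to a given order, $\kappa$ is the first order that makes the rank-$\kappa$ problem tractable, unless $\mathrm P=\mathrm{NP}$.

The thresholds in Theorem~\ref{T:main} are much smaller than the parameters used in the experiments of \cite{KL}, so the theorem does not certify those particular runs. The other two test families there, (P1) and (P3), are rank-one perturbations of oscillatory matrices, and we make no claim about them. It also remains open whether the number of projections in Theorem~\ref{T:exp} can be bounded by a polynomial whose degree is independent of $\kappa$.

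\end{document}
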